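# Minimax Online Tracking of a Predictable Parameter with an Arbitrary Modulus of Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belitser and Serra bounded the error of a gain-driven recursion that tracks a predictable drifting parameter. Under a weaker excitation condition, we determine the best error attainable from the gains, in $L_1$ and in $L_2$. The result holds up to absolute constants for every dimension, noise level, condition number and modulus of continuity of the drift. In $L_1$, a sharper analysis shows that the original recursion is minimax. In $L_2$ it is not: in dimension at least two it loses a power of the condition number for every admissible step sequence. A multiscale recursion with one gain evaluation per step attains the minimax error. For Hölder drift, the dependence of this error on the condition number has a phase transition at exponent $1/2$.

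**Keywords:** on-line tracking; predictable drifting parameter; stochastic approximation; minimax risk; modulus of continuity; persistence of excitation.

## 1 Introduction

An estimate of a parameter that changes while the data arrive has to be corrected continually. Stochastic approximation [14] does this with a *gain* $G_k(x)$, a function of the data whose conditional mean points from $x$ towards the current parameter $\theta_k$. The usual recursion is
$$\hat\theta_{k+1}=\hat\theta_k+\gamma_kG_k(\hat\theta_k).\tag{1}$$

Belitser and Serra [1] studied (1) for a general time series and a predictable process $\theta_k$. They assume that the conditional mean of the gain is $-M_k(\hat\theta_k-\theta_k)$, where the unknown random matrices $M_k$ are controlled from below by $\lambda_1$ and from above by $\lambda_2$. Write $\kappa=\lambda_2/\lambda_1$, and let $\sigma^2$ bound the noise variance. For steps $\gamma_k\le1/\lambda_2$, their Theorem 1 states that
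$$\mathbb E|\hat\theta_n-\theta_n|\le C_1e^{-\frac{\lambda_1}2\sum_{k=k_0}^{n-1}\gamma_k}+(1+\kappa)\Big[\sigma\Big(\sum_{k=k_0}^{n-1}\gamma_k^2\Big)^{1/2}+\max_{k_0<k\le n}\mathbb E|\theta_k-\theta_{k_0}|\Big],\tag{2}$$
where $C_1$ bounds the error at time $k_0$. Since (2) uses oscillations over a whole window, it applies to rough signals. The rates it yields contain logarithmic factors and the factor $1+\kappa$.

Other work has mostly measured drift by single increments. This is the case for the analysis of linear tracking algorithms by Guo and Ljung [5], and for the bounds in time-varying optimization in [2, 11, 15, 17]. For example, Cutler, Drusvyatskiy and Harchaoui [2] obtain a mean squared error of order $\gamma\sigma^2/\lambda_1+(\Delta/\lambda_1\gamma)^2$ for increments of size $\Delta$. Khodadadian [9] bounds the cumulative error for affine maps by the squared increments, with matching lower bounds in scalar Gaussian models. Bounds of this type miss the optimal rate for Hölder signals of exponent below one. Moulines, Priouret and Roueff [13] do reach that rate, without logarithms, for time-varying autoregressions, but do not determine its dependence on the conditioning. Bounds on dynamic regret, such as [16], concern cumulative loss and path variations.

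We find the optimal form of (2). Let $p\in\{1,2\}$, and suppose that the parameter moves by at most $\omega(t)$ in $L_p$ during $t$ steps. We show that the minimax $L_p$ tracking error is, up to absolute constants,
$$\mathcal R_p=\inf_{N\ge\kappa}\Big\{\frac{\sigma}{\lambda_1\sqrt N}+\Omega_p(N)\Big\},\qquad \Omega_1(N)=\kappa\,\omega\Big(\frac N\kappa\Big),\quad \Omega_2(N)=\sum_{j=0}^{\lfloor\log_2\kappa\rfloor}2^{j/2}\omega\Big(\frac N{2^j}\Big).\tag{3}$$

Theorem 1 strengthens (2) for the same recursion, allows singular $M_k$, and attains $\mathcal R_1$. Theorem 2 attains $\mathcal R_2$ with a multiscale recursion. Theorem 3 gives matching lower bounds for all procedures based on the gains, in every dimension. Theorem 4 shows that (1) cannot attain $\mathcal R_2$. In particular, for Hölder exponents $1/2<\beta<1$ and frequent sampling, the error of optimally tuned stochastic gradient descent grows as a power of $\kappa$, while the minimax error does not depend on $\kappa$. To our knowledge, (3) and this separation are new. As in [1], the tuning uses the constants of the model; we do not treat adaptation to them.

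Several ingredients come from earlier work. The energy inequality (14) is the one behind the $H^\infty$ analysis of the LMS algorithm [6]. Excitation of conditional mean matrices is taken from Guo [4]. Splitting a target into scales and running a gradient method on each is familiar in online learning [3, 18]; see also the kernel formulation in [7] and the memory methods in [8]. The lower bound uses the fact that selection probabilities known only up to a factor leave a mean unidentified, as for data missing not at random [10]. The logarithm at $\beta=1/2$ is akin to the one in the Rademacher–Menshov inequality [12].

Section 2 sets out the model and the algorithms. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 evaluates them for particular kinds of drift, and Section 6 treats a regression model. The lemmas are proved in Section 7.

## 2 Preliminaries

We write $|x|$ for the Euclidean norm, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$, and $\preceq$ for the order on symmetric matrices. The letters $c,C$ denote positive absolute constants. Throughout, $p\in\{1,2\}$.

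A *model* consists of a filtration $\{\mathcal F_k\}_{k\ge-2}$, a parameter process $\theta_k\in\mathbb R^d$, and random gain functions $G_k:\mathbb R^d\to\mathbb R^d$, $k\ge0$. The vector $\theta_k$ is $\mathcal F_{k-1}$-measurable and belongs to $L_p$. The function $G_k$ is jointly measurable with respect to its argument and $\mathcal F_k$. For a predictable sequence $\hat\theta_k\in L_p$, put $\delta_k=\hat\theta_k-\theta_k$. We use the following assumptions.

**(B1)** We have $\mathbb E[G_k(\hat\theta_k)\mid\mathcal F_{k-1}]=-M_k\delta_k$, where $M_k$ is symmetric and $\mathcal F_{k-1}$-measurable. For constants $0<\lambda_1\le\lambda_2$, almost surely,
$$0\preceq M_k\preceq\lambda_2I,\qquad \mathbb E[M_k\mid\mathcal F_{k-2}]\succeq\lambda_1I.$$

**(B2)** The noise $D_k=G_k(\hat\theta_k)+M_k\delta_k$ satisfies $\mathbb E|D_k|^2\le\sigma^2$.

**(B3)** We have $\|\theta_{k+l}-\theta_k\|_p\le\omega(l)$. Here $\omega$ is concave and nondecreasing on $[0,\infty)$, vanishes at $0$, and is positive elsewhere.

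The gain need not be linear, since $M_k$ may depend on $\hat\theta_k$. We often use the following consequence of concavity:
$$\min(1,b)\,\omega(t)\le\omega(bt)\le\max(1,b)\,\omega(t),\qquad b,t>0.\tag{4}$$
Dividing the gain by $\lambda_1$ turns $(\lambda_1,\lambda_2,\sigma)$ into $(1,\kappa,\sigma/\lambda_1)$, so in proofs we may take $\lambda_1=1$.

**Remark 1.** Assumption (B2) is (A2) of [1]. Their (A1) bounds the conditional mean of the smallest eigenvalue of $M_k$ from below, and so implies (B1). A remark in [1] leaves open whether one can work with the eigenvalues of the conditional mean instead. Our results show that this is possible for the lower bound.

It is not possible for the upper bound. Take $d=1$, $\theta_k=0$, no noise and a constant step $\gamma\le1$. Let the variables $\gamma M_k$ be independent, equal to $4$ with probability $\gamma/4$ and to $0$ otherwise. Then $\mathbb EM_k=1$, but $\mathbb E|\delta_n|=(1+\gamma/2)^n|\delta_0|$.

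We now define the *multiscale recursion*. Let $J=\lfloor\log_2\kappa\rfloor$ and $N\ge\kappa$. Put $\ell_0=0$ and $\ell_j=2^j$ for $1\le j\le J$. Choose positive weights with $w_0=1$ and $\sum_{j=1}^Jw_j\le1$. Starting from $z_0^0=\hat\theta_0$ and $z_0^j=0$ for $j\ge1$, set
$$z_{k+1}^j=\Big(1-\frac{\ell_j}{3N}\Big)z_k^j+\frac{w_j}{3\lambda_1N}\,G_k(\hat\theta_k),\qquad \hat\theta_k=\sum_{j=0}^Jz_k^j.\tag{5}$$
Each correction has a permanent part, and further parts that fade over times of order $N/2,N/4,\dots,N/\kappa$. The recursion stores $J+1$ vectors and evaluates the gain once per step, at the current estimate.

## 3 Main results

Both upper bounds follow from one lemma on linear recursions, proved in Section 7.

**Lemma 1.** *Let $B_k$ be $\mathcal F_{k-1}$-measurable rectangular matrices, let $A_k=B_k^TB_k$, and let*
$$u_{k+1}=(I-A_k)(u_k+f_k)+B_k^T\eta_k+\xi_k,\qquad k\ge0.\tag{6}$$
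*Here $u_0$, $f_k$, $\eta_k$, $\xi_k$ are measurable with respect to $\mathcal F_{-1}$, $\mathcal F_{k-2}$, $\mathcal F_{k-1}$, $\mathcal F_k$ respectively, and $\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0$. Suppose that $A_k\preceq I$ and $\mathbb E[A_k\mid\mathcal F_{k-2}]\succeq S_k\succeq a_kI$, with nonrandom $S_k$ and $a_k>0$. Put $\pi_{k,n}=\prod_{i=k+1}^{n-1}(1-a_i/2)$. Then, for $n\ge1$, we have $\sum_{k<n}a_k\pi_{k,n}\le2$ and*
$$\|u_n\|_p\le\pi_{0,n}\|u_0\|_p+2\Big(\sum_{k<n}\pi_{k,n}\mathbb E|\xi_k|^2\Big)^{1/2}+\Big(\sum_{k<n}\pi_{k,n}e_{k,p}\Big)^{1/p},$$
*where $e_{k,1}=\mathbb E|f_k|+\mathbb E|B_k^T\eta_k|$ and $e_{k,2}=2\mathbb Ef_k^TS_k^{-1}f_k+\mathbb E|\eta_k|^2$.*

The first theorem concerns the original recursion.

**Theorem 1.** *Let (B1) and (B2) hold for recursion (1). Let $0\le k_0<n$, and let the steps be nonrandom with $0<\gamma_*\le\gamma_k\le1/\lambda_2$ for $k_0\le k<n$. Put $\pi_{k,n}=\prod_{i=k+1}^{n-1}(1-\lambda_1\gamma_i/2)$ and*
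$$O_p(r)=\max\{\|\theta_j-\theta_i\|_p:\ k_0\le i\le j\le n,\ j-i\le r\}.$$
*Then, for every integer $r\ge1$,*
$$\|\delta_n\|_p\le\pi_{k_0,n}\|\delta_{k_0}\|_p+2\sigma\Big(\sum_{k=k_0}^{n-1}\pi_{k,n}\gamma_k^2\Big)^{1/2}+\Big(4\kappa^{1/p}+\frac2{\lambda_1\gamma_*r}\Big)O_p(r).\tag{7}$$
*In particular, under (B3), the constant step $1/(\lambda_1N)$ with $N\ge\kappa$ gives*
$$\|\delta_n\|_p\le2e^{-n/(2N)}\|\delta_0\|_p+\frac{3\sigma}{\lambda_1\sqrt N}+12\,\kappa^{1/p}\,\omega\big(N\kappa^{-1/p}\big).\tag{8}$$

**Remark 2.** With $p=1$ and $r\to\infty$, inequality (7) gives (2) up to absolute constants, with the factor $1+\kappa$ removed from the noise term. For finite $r$, only oscillations over $r$ steps enter, however long the window is. Together with the weights $\pi_{k,n}$, this removes the logarithmic factors.

*Proof.* Shift time so that $k_0=0$. Put $\theta_i=\theta_0$ for $i<0$ and $m_k=r^{-1}\sum_{i=1}^r\theta_{k-i}$. The difference $m_k-m_{k-1}=(\theta_{k-1}-\theta_{k-1-r})/r$ vanishes for $k=0$ and is $\mathcal F_{k-2}$-measurable for all $k$. For $k\le n$,
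$$\|\theta_k-m_k\|_p\le O_p(r),\qquad\|m_k-m_{k-1}\|_p\le O_p(r)/r.\tag{9}$$
The sequence $u_k=\hat\theta_k-m_{k-1}$ satisfies (6) with $u_0=\delta_0$ and
$$B_k=(\gamma_kM_k)^{1/2},\quad f_k=m_{k-1}-m_k,\quad\eta_k=B_k(\theta_k-m_k),\quad\xi_k=\gamma_kD_k.$$
Apply Lemma 1 with $a_k=\lambda_1\gamma_k$ and $S_k=a_kI$. Writing $b=1/(\lambda_1\gamma_*r)$, we get from (9)
$$e_{k,1}\le a_k(b+\kappa)O_1(r),\qquad e_{k,2}\le a_k(2b^2+\kappa)O_2(r)^2.$$
The last term in Lemma 1 is therefore at most $2(b+\kappa^{1/p})O_p(r)$. Since $\|\delta_n-u_n\|_p=\|\theta_n-m_{n-1}\|_p\le2O_p(r)$, inequality (7) follows.

For (8), take $k_0=0$ and $r=\lceil N\kappa^{-1/p}\rceil\le2N\kappa^{-1/p}$. Then use (4) and $\sum_k\pi_{k,n}\le2N$. ∎

For $p=1$ the last term of (8) is $12\,\Omega_1(N)$. For $p=2$ it can be much larger than $\Omega_2(N)$. The next theorem closes this gap.

**Theorem 2.** *Let (B1), (B2) and (B3), with $p=2$, hold for recursion (5). Put $\omega_j=\omega(2^{-j}N)$ and $Q=\sum_{j=0}^J2^j\omega_j^2/w_j$. Then, for all $n\ge1$,*
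$$\|\delta_n\|_2\le2e^{-n/(18N)}\|\delta_0\|_2+\frac{6\sigma}{\lambda_1\sqrt N}+60\sqrt Q.\tag{10}$$
*The weights $w_j=2^{j/2}\omega_j/\Omega_2(N)$, $1\le j\le J$, give $\sqrt Q\le\Omega_2(N)$.*

*Proof.* Let $\lambda_1=1$ and $\gamma=1/(3N)$.

*Step 1: lifting the recursion.* Stack the vectors $Z_k^j=z_k^j/\sqrt{w_j}$ into $Z_k\in\mathbb R^{d(J+1)}$. Define
$$PZ=\sum_j\sqrt{w_j}\,Z^j,\qquad \Lambda=\operatorname{diag}(\ell_jI).$$
Then $P^TP\preceq2I$, $\hat\theta_k=PZ_k$, and
$$Z_{k+1}=Z_k+\gamma\big(P^TG_k(\hat\theta_k)-\Lambda Z_k\big).$$
Let $A_k=\gamma(P^TM_kP+\Lambda)$, so that $A_k\preceq3\gamma\kappa I\preceq I$.

Since $Z^0=PZ-\sum_{j\ge1}\sqrt{w_j}Z^j$, the Cauchy–Schwarz inequality gives $|Z^0|^2\le2(|PZ|^2+Z^T\Lambda Z)$. Hence $\sum_{j\ge0}2^j|Z^j|^2\le3(|PZ|^2+Z^T\Lambda Z)$. By (B1),
$$\mathbb E[A_k\mid\mathcal F_{k-2}]\succeq\gamma(P^TP+\Lambda)\succeq S:=\frac1{9N}\operatorname{diag}(2^jI)_{0\le j\le J}\succeq\frac1{9N}I.$$

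*Step 2: splitting the parameter into scales.* Let $m_k^j$ be the moving average from the preceding proof, with length $r_j=\lceil2^{-j}N\rceil\le2^{1-j}N$. Put
$$\phi_k^0=m_k^0,\qquad\phi_k^j=m_k^j-m_k^{j-1}\quad(j\ge1),\qquad\epsilon_k=\theta_k-m_k^J.$$
By (4), we have $\omega(r_j)\le2\omega_j$, $\omega(r_j)/r_j\le2^j\omega_j/N$ and $\omega_{j-1}\le2\omega_j$. Thus (9) gives
$$\|\epsilon_k\|_2\le2\omega_J,\qquad\|\phi_k^j\|_2\le6\omega_j\ \ (j\ge1),\qquad\|\phi_k^j-\phi_{k-1}^j\|_2\le\frac{2^{j+1}\omega_j}N\ \ (j\ge0).\tag{11}$$

*Step 3: applying Lemma 1.* Stack the vectors $\phi_k^j/\sqrt{w_j}$ into $\Phi_k$, so that $\theta_k=P\Phi_k+\epsilon_k$. Substituting $G_k(\hat\theta_k)=-M_kP(Z_k-\Phi_k)+M_k\epsilon_k+D_k$ shows that $u_k=Z_k-\Phi_{k-1}$ satisfies (6) with
$$B_k=\sqrt\gamma\begin{pmatrix}M_k^{1/2}P\\ \Lambda^{1/2}\end{pmatrix},\quad\eta_k=\sqrt\gamma\begin{pmatrix}M_k^{1/2}\epsilon_k\\-\Lambda^{1/2}\Phi_k\end{pmatrix},\quad f_k=\Phi_{k-1}-\Phi_k,\quad\xi_k=\gamma P^TD_k,$$
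and $|u_0|=|\delta_0|$. From (11), $\kappa\le2^{J+1}$ and $w_J\le1$, we obtain
$$\mathbb Ef_k^TS^{-1}f_k\le\frac{36Q}N,\qquad\mathbb E|\eta_k|^2\le\frac{8Q+36Q}{3N},\qquad\mathbb E|\xi_k|^2\le\frac{2\sigma^2}{9N^2}.$$
So $e_{k,2}\le87Q/N$. As $\sum_k\pi_{k,n}\le18N$, Lemma 1 yields
$$\|u_n\|_2\le e^{-(n-1)/(18N)}\|\delta_0\|_2+4\sigma/\sqrt N+\sqrt{1566\,Q}.$$

Finally, $\delta_n=Pu_n+m_{n-1}^J-\theta_n$. Here $|Pu_n|\le\sqrt2|u_n|$ and $\|m_{n-1}^J-\theta_n\|_2\le\omega(r_J+1)\le3\omega_J\le3\sqrt Q$. This proves (10). For the stated weights, $Q=\omega_0^2+\Omega_2(N)(\Omega_2(N)-\omega_0)\le\Omega_2(N)^2$. ∎

The $L_2$ bounds persist when excitation builds up only over $h$ consecutive steps.

**Lemma 2.** *Consider (6) under the measurability and martingale assumptions of Lemma 1. Let $h\ge1$ be an integer. Suppose that $A_k\preceq I/h$ and $\mathbb E[\sum_{i=k}^{k+h-1}A_i\mid\mathcal F_{k-2}]\succeq hS$, with nonrandom $S\succeq aI$ and $a>0$. If $\mathbb Ef_k^TS^{-1}f_k$, $\mathbb E|\eta_k|^2$ and $\mathbb E|\xi_k|^2$ are all at most $\varepsilon^2$, then*
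$$\|u_n\|_2\le C\big(e^{-an/32}\|u_0\|_2+\varepsilon/\sqrt a\big).$$

**Corollary 1.** *Replace the last condition in (B1) by*
$$\mathbb E\Big[\sum_{i=k}^{k+h-1}M_i\,\Big|\,\mathcal F_{k-2}\Big]\succeq h\lambda_1I.\tag{12}$$
*If $N\ge h\kappa$, then (10), and (8) with $p=2$, remain valid with other absolute constants.*

*Proof.* In both proofs above, $A_k\preceq(\kappa/N)I\preceq I/h$. The bounds on $f_k$, $\eta_k$ and $\xi_k$ do not use excitation. Apply Lemma 2 in place of Lemma 1, with the same $S$. ∎

## 4 Construction of least favourable gain functions

Fix $d,\lambda_1,\lambda_2,\sigma$ and $\omega$. Let $\mathcal P_p$ be the class of models that satisfy (B3), and in which (B1) and (B2) hold for every integrable predictable sequence. A *procedure* is any rule that computes $\hat\theta_n$ measurably from the entire functions $G_0(\cdot),\dots,G_{n-1}(\cdot)$. It may use the constants of the class, unlimited memory and any number of gain evaluations.

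### 4.1 A lower bound for all procedures

We construct two parameter processes that are usually far apart, but agree whenever the gain reveals their value. These revealing times must occur at a nondegenerate rate even when one of the two processes is known in full.

**Lemma 3.** *Let $s\ge1$ be an integer, let $K\ge8$ be a power of two, and let $T=Ks$. Put*
$$H_1=K\omega(s),\qquad H_2=\frac16\sum_{i=0}^{\log_2(K/8)}(2^{-i}K)^{1/2}\omega(2^is).$$
*On one probability space there exist $\sigma$-algebras $\mathcal H^\pm$, $\mathcal H^\pm$-measurable processes $y_k^\pm\in[-1,1]$, and variables $\chi_k\in\{0,1\}$ such that, for all $k,l\ge0$ and both signs:*

1. *$y_k^+=y_k^-$ whenever $\chi_k=1$, and $\mathbb E|y_k^+-y_k^-|\ge1/2$;*
2. *$1/(32T)\le\mathbb P(\chi_k=1\mid\mathcal H^\pm,\chi_0,\dots,\chi_{k-1})\le1/s$, and $\mathbb P(\chi_k=1)\le2/T$;*
3. *$\|y_{k+l}^\pm-y_k^\pm\|_p\le64\,\omega(l)/H_p$.*

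**Theorem 3.** *Let $\mathcal R_p$ be given by (3). The class $\mathcal P_p$ contains two models with bounded parameter processes such that, for every procedure and every $n$, at least one of them has $\mathbb E|\delta_n|\ge c\,\mathcal R_p$. Consequently,*
$$c\,\mathcal R_p\le\inf_{\text{procedures}}\ \sup_{\mathcal P_p}\ \limsup_{n\to\infty}\|\hat\theta_n-\theta_n\|_p\le60\,\mathcal R_p.$$

*Proof.* The upper bound follows from (8) and (10).

For the lower bound let $\lambda_1=1$. It suffices to treat $d=1$, since further coordinates can be given parameter $0$ and gain $-x$. If $\sigma/\sqrt\kappa>\Omega_p(\kappa)$, continuity gives $N>\kappa$ with $\sigma/\sqrt N=\Omega_p(N)$; call this the *noisy case*. Otherwise put $N=\kappa$; call this the *quiet case*. In both cases $\mathcal R_p\le2\Omega_p(N)$, so it is enough to obtain the lower bound $c\,\Omega_p(N)$.

*Step 1: choice of scales for $\kappa\ge256$.* Apply Lemma 3 with $K=2^{J-5}$ and $s=\lfloor2^{-J}N\rfloor\ge2^{-J-1}N$. Put $q=32T=2^Js\le N$. By (4),
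$$H_1\ge\frac{\Omega_1(N)}{128},\qquad H_2\ge c\sum_{j=8}^J2^{j/2}\omega(2^{-j}N).$$
Each term of $\Omega_2(N)$ with $j<8$ is at most $16$ times the term with $j=8$. Hence $H_p\ge c\,\Omega_p(N)$.

The two models have parameters $\theta_k^\pm=Ry_k^\pm$ with $R\le H_p/64$, so (B3) holds. They will have identical gain functions. A procedure then produces the same $\hat\theta_n$ in both, and
$$\mathbb E|\hat\theta_n-\theta_n^+|+\mathbb E|\hat\theta_n-\theta_n^-|\ge R/2.\tag{13}$$

*Step 2: the noisy case.* Let $R=\min\{H_p/64,\ \sigma/(16\sqrt N)\}$, and let $\Pi$ be the projection onto $[-R,R]$. Define
$$G_k(x)=q\chi_k(\theta_k^\pm-\Pi x)+\Pi x-x,\qquad\mathcal F_k^\pm=\mathcal H^\pm\vee\sigma(\chi_0,\dots,\chi_k).$$
By property 1, $G_k$ does not depend on the sign. By property 2, its conditional mean at a predictable point $x$ is $\mu_k(\theta_k^\pm-\Pi x)+(\Pi x-x)$, with $1\le\mu_k\le q/s\le\kappa$. Since $\Pi x$ lies between $x$ and $\theta_k^\pm$, this equals $M_k(\theta_k^\pm-x)$ with $1\le M_k\le\kappa$. Moreover,
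$$\mathbb ED_k^2\le4R^2q^2\,\mathbb P(\chi_k=1)\le256\,qR^2\le\sigma^2.$$
Both models belong to $\mathcal P_p$, and (13) gives the claim.

*Step 3: the quiet case.* Here $s=1$ and $q\le\kappa$. Let $R=H_p/64$ and
$$G_k(x)=q\chi_k(\theta_k^\pm-x),\qquad\mathcal F_k^\pm=\mathcal H^\pm\vee\sigma(\chi_0,\dots,\chi_{k+1}).$$
Then $D_k=0$, and $M_k=q\chi_k\le\kappa$ is $\mathcal F_{k-1}^\pm$-measurable. Property 2 gives $\mathbb E[M_k\mid\mathcal F_{k-2}^\pm]\ge1$. Again (13) applies.

*Step 4: $\kappa<256$.* Now $\Omega_p(N)\le256\,\omega(N)$, and a single model with $M_k=1$ suffices. We include the whole parameter process in $\mathcal F_{-2}$.

In the quiet case, let the $\theta_k$ be independent and uniform on $\{\pm\omega(1)/2\}$, and let $G_k(x)=\theta_k-x$. Since $\hat\theta_n$ is independent of $\theta_n$, we have $\mathbb E|\delta_n|\ge\omega(1)/2\ge c\,\Omega_p(\kappa)$.

In the noisy case, let $T=2\lceil N\rceil$ and $R=\frac12\min\{\omega(N),\sigma/\sqrt N\}$. Cut $\mathbb Z$ into blocks at the points $U+T\mathbb Z$, with $U$ uniform on $\{0,\dots,T-1\}$. Let
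$$\theta_k=\pm\frac{2R}T\operatorname{dist}(k,U+T\mathbb Z),$$
with an independent fair sign for each block. Then $|\theta_{k+l}-\theta_k|\le2R\min(1,l/T)\le\omega(l)$.

Let $G_k(x)=T\chi_k\theta_k-x$, where the $\chi_k$ are independent Bernoulli$(1/T)$ variables and $\chi_k$ enters the filtration at time $k$. The noise variance is at most $TR^2\le\sigma^2$. Given $U$, with probability at least $(1-1/T)^{T-1}\ge1/e$, all $\chi_k$ with $k<n$ in the block of $n$ vanish. On that event $\hat\theta_n$ does not depend on the sign of the block. Hence $\mathbb E|\delta_n|\ge e^{-1}\mathbb E|\theta_n|=R/(2e)$. ∎

**Remark 3.** In the noisy case, $\lambda_1I\preceq M_k\preceq\lambda_2I$ almost surely. There the lower bound also holds under the original assumption (A1) of [1].

**Remark 4.** The parameter processes above are random. For $p=2$, a fixed horizon $n$ and sufficiently large $d$, nonrandom ones suffice.

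For $\kappa\ge256$, take independent copies of the construction as coordinates, with $R/(2\sqrt d)$ in place of $R$. Conditioning on $\mathcal F_{-2}^\pm$ fixes the path $\theta^\pm$ and preserves (B1). By the law of large numbers, with probability tending to one as $d\to\infty$, both conditional models satisfy (B2) and (B3) up to time $n$, and $|\theta_n^+-\theta_n^-|\ge R/5$. The triangle inequality used in (13) then gives, for each procedure, such a conditional model with risk at least $R/20$. For $\kappa<256$, every path in Step 4 is already admissible.

### 4.2 A lower bound for the original recursion

The next theorem shows that (8) with $p=2$ cannot be improved by any choice of admissible steps. The obstruction is a resonance between a rotating parameter and rotating eigenvectors of $M_k$.

**Theorem 4.** *Let $d\ge2$ and $\kappa\ge4$. Consider (1) with a nonrandom initial value and any nonrandom steps $0<\gamma_k\le1/\lambda_2$. For each $n$ with $\lambda_1\sum_{k<n}\gamma_k\ge1$, there is a model in $\mathcal P_2$, with nonrandom $\theta_k$ and $M_k$, in which*
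$$\|\delta_n\|_2\ge c\inf_{N\ge\kappa}\Big\{\frac\sigma{\lambda_1\sqrt N}+\sqrt\kappa\,\omega\Big(\frac N{\sqrt\kappa}\Big)\Big\}.$$

*Proof.* Let $\lambda_1=1$, so that $\gamma_k\le1/4$. After a translation, $\hat\theta_0=0$. Let $W$ be the shortest interval ending at $n-1$ with $\sum_W\gamma_k\ge1$. Then $\sum_W\gamma_k\le5/4$ and $\prod_W(1-2\gamma_k)\ge e^{-5}$. Put $V=\sum_W\gamma_k^2$ and $N=2/V\ge\kappa$. We give one model for each of the two terms.

First take $\theta_k=0$ and $G_k(x)=-x+D_k$, with independent centred $D_k$ of norm $\sigma$. Then $\|\delta_n\|_2\ge e^{-5}\sigma\sqrt V\ge c\sigma/\sqrt N$.

For the second model, identify the first two coordinates with $\mathbb C$, and give the others parameter $0$ and gain $-x$. Call $k$ *active* if $k\in W$ and $\gamma_k\le2V$. The other steps in $W$ sum to at most $V/(2V)$, so the active steps sum to at least $1/2$.

Let $b=\sqrt{\kappa-2}$. Put $\zeta_k=2+\mathrm ib$ for active $k$, and $\zeta_k=1$ otherwise. Define $v_k=1$ for $k\ge n$, and backwards $v_k=(1-\gamma_k\zeta_k)v_{k+1}$ for $k<n$. Let $t_k=v_{k+1}/|v_{k+1}|$. For active $k$, let $M_k$ have the matrix
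$$\begin{pmatrix}2&b\\b&\kappa-1\end{pmatrix}$$
in the basis $(t_k,\mathrm it_k)$; its eigenvalues are $1$ and $\kappa$. For other $k$, let $M_k=I$. In both cases $M_kv_{k+1}=\zeta_kv_{k+1}$. Set
$$\theta_k=a\,\mathrm it_k,\qquad a=\omega(N/\sqrt\kappa)/8,\qquad G_k(x)=M_k(\theta_k-x).$$

In one step, $t_k$ turns through an angle of at most $4Vb\le8\sqrt\kappa/N$. Hence $|\theta_{k+l}-\theta_k|\le8a\min(1,l\sqrt\kappa/N)\le\omega(l)$.

By the symmetry of $M_k$, for $k<n$,
$$\langle v_{k+1},\hat\theta_{k+1}\rangle=\langle v_k,\hat\theta_k\rangle+\gamma_k\,ab\,|v_{k+1}|\,\mathbb I\{k\text{ active}\}.$$
We have $|v_{k+1}|\ge e^{-5}$ for $k\in W$, and $\langle v_n,\theta_n\rangle=0$. Summing over $k$ gives $|\delta_n|\ge e^{-5}ab/2\ge c\sqrt\kappa\,\omega(N/\sqrt\kappa)$. ∎

## 5 Variational setups for the parameter

### 5.1 Static parameter

Let $\theta_k\equiv\theta_0$ and $\gamma_k=4/(\lambda_1(k+4\kappa))$. The product in Theorem 1 telescopes and gives $\pi_{k,n}\le(k+4\kappa)^2/n^2$. Therefore
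$$\|\delta_n\|_2\le\Big(\frac{4\kappa}n\Big)^2\|\delta_0\|_2+\frac{8\sigma}{\lambda_1\sqrt n}.$$
The classical parametric rate thus holds under (B1) and (B2), without the factor $\log n$ that [1] regarded as unavoidable.

### 5.2 Hölder signal with asymptotics in the sampling frequency

Let $\omega(t)=L(t/\nu)^\beta$, where $0<\beta\le1$ and $\nu$ is the sampling frequency, and let $\sigma>0$. Each drift term above has the form $F\omega(N)$, with $F$ depending only on $\kappa$ and $\beta$. For large $\nu$, the value of $N$ that balances drift and noise exceeds $\kappa$. The error is then of order
$$F^{1/(2\beta+1)}\,\varepsilon_\nu,\qquad\varepsilon_\nu=L^{1/(2\beta+1)}\Big(\frac{\sigma^2}{\lambda_1^2\nu}\Big)^{\beta/(2\beta+1)}.$$
Theorems 1–4 give the following sharp orders of $F$, up to constants depending on $\beta$.

| | $\beta<1/2$ | $\beta=1/2$ | $\beta>1/2$ |
|---|---|---|---|
| Minimax for $p=1$, attained by (1) | $\kappa^{1-\beta}$ | $\kappa^{1/2}$ | $\kappa^{1-\beta}$ |
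| Best steps in (1) for $p=2$, $d\ge2$ | $\kappa^{(1-\beta)/2}$ | $\kappa^{1/4}$ | $\kappa^{(1-\beta)/2}$ |
| Minimax for $p=2$, attained by (5) | $\kappa^{1/2-\beta}$ | $\log(2\kappa)$ | $1$ |

The first row is the largest because (B3) is weaker for $p=1$. For comparison, optimizing (2) gives an error of order $\kappa(\log\nu)^{2\beta/(2\beta+1)}\varepsilon_\nu$.

**Remark 5.** The weights in (5) need not depend on $\beta$. The choice $w_j=\frac15\big(j^{-2}+(J+1-j)^{-2}+J^{-1}\big)$ is admissible. Inserted in $Q=\omega(N)^2\sum_j2^{j(1-2\beta)}/w_j$, it gives all three entries of the last row.

## 6 An application to drifting regression

Let $Y_k=\varphi_k^T\theta_k+\varepsilon_k$, where the regressors are predictable with $|\varphi_k|^2\le\lambda_2$, and the errors are martingale differences with $\mathbb E\varepsilon_k^2\le\sigma_0^2$. The least squares gain
$$G_k(x)=\varphi_k(Y_k-\varphi_k^Tx)$$
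has $M_k=\varphi_k\varphi_k^T$ and satisfies (B2) with $\sigma^2=\lambda_2\sigma_0^2$.

For $d\ge2$ these matrices are singular, so the theorem of [1] does not apply. Theorems 1 and 2 apply whenever $\mathbb E[\varphi_k\varphi_k^T\mid\mathcal F_{k-2}]\succeq\lambda_1I$. Corollary 1 applies under (12), which includes nonrandom persistently exciting regressors. No stationarity or mixing is needed, and $\theta_k$ may depend on the regressors and on past errors.

## 7 Proofs of the lemmas

If $B^TB\preceq I$, then
$$|v+B^T(\eta-Bv)|^2\le|v|^2+2\langle Bv,\eta-Bv\rangle+|\eta-Bv|^2=|v|^2-|Bv|^2+|\eta|^2.\tag{14}$$

*Proof of Lemma 1.* Note that $S_k\preceq I$ and $a_k\le1$. The first claim follows by summing $a_k\pi_{k,n}=2(\pi_{k,n}-\pi_{k-1,n})$.

If $v$ is $\mathcal F_{k-2}$-measurable, (14) gives $\mathbb E[|(I-A_k)v|^2\mid\mathcal F_{k-2}]\le(1-a_k)|v|^2$. Hence, for both values of $p$,
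$$\|(I-A_k)v\|_p\le(1-a_k/2)\|v\|_p.\tag{15}$$
With the process $B_k$ held fixed, (6) is linear in its inputs. We split its solution into three parts and denote each in turn by $u_k$.

*The part driven by $u_0$.* Here $|u_1|\le|u_0|$, and $u_k$ is $\mathcal F_{k-2}$-measurable for $k\ge1$. By (15), $\|u_n\|_p\le\pi_{0,n}\|u_0\|_p$.

*The part driven by $f_k$ and $\eta_k$.* Here $u_0=0$, and by induction $u_k$ is $\mathcal F_{k-2}$-measurable. For $p=1$, (15) gives $\mathbb E|u_{k+1}|\le(1-a_k/2)\mathbb E|u_k|+e_{k,1}$. For $p=2$, (14) gives
$$\mathbb E|u_{k+1}|^2\le\mathbb E(u_k+f_k)^T(I-S_k)(u_k+f_k)+\mathbb E|\eta_k|^2.$$
For real $u,f$ and $0<t\le1$,
$$(1-t)(u+f)^2\le(1-t)\big[(1+t/2)u^2+(1+2/t)f^2\big]\le(1-t/2)u^2+2f^2/t.$$
Applying this in an eigenbasis of $S_k$ yields $\mathbb E|u_{k+1}|^2\le(1-a_k/2)\mathbb E|u_k|^2+e_{k,2}$. In both cases, iteration gives the last term of the bound.

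*The part driven by $\xi_k$.* Here $u_0=0$. The vector $y_k=(I-A_k)u_k$ is $\mathcal F_{k-1}$-measurable and $u_{k+1}=y_k+\xi_k$. Thus
$$\mathbb E|u_{k+1}|^2=\mathbb E|y_k|^2+\mathbb E|\xi_k|^2,\qquad|B_{k+1}u_{k+1}|^2\ge\tfrac12|B_{k+1}y_k|^2-|\xi_k|^2.$$
By (14) and the assumption on $\mathbb E[A_{k+1}\mid\mathcal F_{k-1}]$,
$$\mathbb E|y_{k+1}|^2\le(1-a_{k+1}/2)\mathbb E|y_k|^2+2\mathbb E|\xi_k|^2.$$
Iterating and using $\pi_{k+1,n}\le2\pi_{k,n}$, we get $\mathbb E|u_n|^2\le4\sum_{k<n}\pi_{k,n}\mathbb E|\xi_k|^2$. Adding the three parts proves the lemma. ∎

*Proof of Lemma 2.* The assumptions imply $S\preceq I/h$. Hence $ah\le1$ and $\|f_k\|_2\le\varepsilon/\sqrt h$. Put $b=\varepsilon\sqrt h$, $v_k=u_k+f_k$ and $y_k=u_{k+1}-\xi_k$. The vector $y_k$ is $\mathcal F_{k-1}$-measurable.

Fix $k\ge1$, let $i$ range over $k\le i<k+h$, and put
$$t^2=\sum_i\mathbb E|B_iv_i|^2,\qquad x^2=h\,\mathbb Ey_{k-1}^TSy_{k-1}.$$
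The identity
$$v_i-y_{k-1}=\sum_{l=k}^i(\xi_{l-1}+f_l)+\sum_{l=k}^{i-1}B_l^T(\eta_l-B_lv_l)$$
and the orthogonality of the $\xi_l$ give $\|v_i-y_{k-1}\|_2\le3b+t$. By the excitation assumption,
$$x\le\Big(\sum_i\mathbb E|B_iy_{k-1}|^2\Big)^{1/2}\le2t+3b.$$
It follows that $\sqrt h\,\|S^{1/2}v_i\|_2\le3t+6b$, and so $\sum_i\mathbb E\langle v_i,f_i\rangle\le b(3t+6b)$.

Now sum (14) over $i$, using $|v_i|^2\le|u_i|^2+2\langle v_i,f_i\rangle$ and $\mathbb E|u_i|^2\le\mathbb E|y_{i-1}|^2+\varepsilon^2$. This gives
$$\mathbb E|y_{k+h-1}|^2\le\mathbb E|y_{k-1}|^2-t^2+6bt+14b^2\le\mathbb E|y_{k-1}|^2-t^2/2+32b^2.$$
Since $ah\,\mathbb E|y_{k-1}|^2\le x^2\le8t^2+18b^2$, we conclude that
$$\mathbb E|y_{k+h-1}|^2\le(1-ah/16)\,\mathbb E|y_{k-1}|^2+34b^2.$$

For $0\le i<h$, the splitting used for Lemma 1 gives $\|y_i\|_2\le\|u_0\|_2+3b$, because each $I-A_k$ is a contraction. Iteration therefore yields
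$$\mathbb E|u_n|^2\le e^{-a(n-h)/16}(\|u_0\|_2+3b)^2+544\,\varepsilon^2/a+\varepsilon^2.$$
The claim follows from $ah\le1$ and $b^2\le\varepsilon^2/a$. ∎

*Proof of Lemma 3.*

*Step 1: a profile.* Let $r_i=2^is$ for $0\le i\le\log_2(K/8)$. Interpolate $\omega$ linearly between the nodes $0,r_0,r_1,\dots$, and extend it as a constant after the last node. The result is concave, nondecreasing and at most $\omega$. It can therefore be written as $t\mapsto\sum_ic_i\min(1,t/r_i)$ with $c_i\ge0$. For $t\in\mathbb Z$, define
$$\rho_i(t)=\min\Big\{1,\frac{(|t|-s)_+}{r_i}\Big\},\qquad H=\sum_ic_i\Big(\frac T{r_i}\Big)^{1/p},\qquad\rho=\frac1H\sum_ic_i\Big(\frac T{r_i}\Big)^{1/p}\rho_i.$$
Then $\rho$ is a nondecreasing function of $|t|$. It vanishes for $|t|\le s$ and equals $1$ for $|t|\ge T/4$.

The difference $\rho_i(t+l)-\rho_i(t)$ is nonzero for at most $8r_i$ values of $t$, and is bounded in absolute value by $\min(1,l/r_i)$. By Minkowski's inequality,
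$$\Delta(l):=\Big(\frac1T\sum_{t\in\mathbb Z}|\rho(t+l)-\rho(t)|^p\Big)^{1/p}\le\frac{8\,\omega(l)}H.\tag{16}$$
Moreover, $H\ge H_p$. Indeed, for $p=1$ we have $H=T\omega(s)/s=H_1$, and for $p=2$,
$$6H_2=\sum_j\Big(\frac T{r_j}\Big)^{1/2}\omega(r_j)=\sum_ic_i\Big(\frac T{r_i}\Big)^{1/2}\sum_j2^{-|i-j|/2}\le6H.$$

*Step 2: the processes.* Let $U$ be uniform on $\{0,\dots,T-1\}$. The *blocks* are the sets $U+mT+\{0,\dots,T-1\}$, $m\in\mathbb Z$. Put $\bar\rho(k)=\min_m\rho(k-U-mT)$, and start from $y^\pm=\pm\bar\rho$. A *letter* $(\tau,+)$ or $(\tau,-)$, with $\tau\in\mathbb Z$, changes one of the two functions:
$$(\tau,+):\ \ y^-\leftarrow\max\{y^-,\ y^+-2\rho(\cdot-\tau)\},$$
$$(\tau,-):\ \ y^+\leftarrow\min\{y^+,\ y^-+2\rho(\cdot-\tau)\}.$$
Either letter preserves $-\bar\rho\le y^-\le y^+\le\bar\rho$ and replaces the gap $y^+-y^-$ by its minimum with $2\rho(\cdot-\tau)$. Outside the block of $\tau$ we have $\rho(\cdot-\tau)\ge\bar\rho$, so nothing changes there.

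Given $U$, draw an independent *word* $\alpha$ for each block. Its length $|\alpha|$ equals $m\ge0$ with probability $2^{-m-1}$. Its letters are independent and uniform over the $2T$ letters with $\tau$ in the block. Thus $\mathbb E|\alpha|=1$ and $\mathbb E|\alpha|^2=3$, and appending a specified letter divides the probability of a word by $4T$. Apply the letters of each word in order. This defines $y^\pm$.

Call $k$ *marked* if the word of its block contains a letter with $|k-\tau|<s$. Set $\chi_k=0$ at unmarked points. At marked points, let $\chi_k$ be an independent coin with success probability $1/s$. Let $\mathcal H^\pm$ be generated by $U$ and the whole process $y^\pm$.

*Step 3: property 1.* The gap vanishes at marked points. With probability at least $1/4$, the word of the block of $k$ is empty and $\bar\rho(k)=1$. The gap at $k$ is then $2$.

*Step 4: property 3.* Consider $\max_\pm|y_{k+l}^\pm-y_k^\pm|$. Before any letter is applied, its $p$-th power is at most
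$$\sum_m|\rho(k+l-U-mT)-\rho(k-U-mT)|^p,$$
which has mean $\Delta(l)^p$. Each letter increases the maximum by at most $2|\rho(k+l-\tau)-\rho(k-\tau)|$. Given $U$ and the word lengths, this quantity has $L_p$ norm at most $2\Delta(l)$. Only the words of the blocks of $k$ and $k+l$ matter. Hence
$$\|y_{k+l}^\pm-y_k^\pm\|_p\le(1+4\sqrt3)\Delta(l)\le8\Delta(l),$$
and (16) gives property 3.

*Step 5: property 2.* The upper bound $1/s$ holds because the coin at $k$ is independent of everything else. Also, $\mathbb P(\chi_k=1)\le s^{-1}\,\mathbb E|\alpha|\,(2s-1)/T\le2/T$.

For the lower bound we treat the sign $+$; the other sign is symmetric. Condition on $U$. Different blocks are then independent, so only the block of $k$ matters. Let $E$ be an event that specifies $y^+$ on this block, together with the values $\chi_i$ for $0\le i<k$ in the block. These events form a countable partition.

The block contains at least $s$ points $\tau$ with $|\tau-k|<s$. For such a $\tau$ and a word $\alpha$, let $\alpha'$ be $\alpha$ followed by $(\tau,+)$. This letter leaves $y^+$ unchanged. It marks $k$, and it newly marks at most $2s-2$ other points. If $\mathbb P(E\mid\alpha)>0$, then $E$ prescribes the value $0$ at each newly marked point that it involves. Therefore
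$$\mathbb P(E,\ \chi_k=1\mid\alpha')\ge\frac1s\Big(1-\frac1s\Big)^{2s-2}\mathbb P(E\mid\alpha)\ge\frac{\mathbb P(E\mid\alpha)}{e^2s},$$
where $0^0=1$ when $s=1$.

The map $(\alpha,\tau)\mapsto\alpha'$ is injective, and $\mathbb P(\alpha')=\mathbb P(\alpha)/(4T)$. Summing over $\alpha$ and $\tau$ gives
$$\mathbb P(E,\ \chi_k=1)\ge\frac{\mathbb P(E)}{4e^2T}\ge\frac{\mathbb P(E)}{32T}.$$
This proves property 2. ∎
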